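# On the rate of a monotonized variance estimate when the errors have no fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and Pilz (2004) estimate a monotone conditional variance by applying a density step to a kernel smoother of squared pseudo residuals. Under their assumptions the result is first order equivalent to the smoother. We show that the density step can improve the rate of convergence if the errors have tails of order $|z|^{-p}$, $2<p<4$. We consider an interior point of an equidistant design, independent errors, a mean which is Lipschitz continuous of order at least $1/5$, and a twice continuously differentiable variance function with positive derivative. For identically distributed errors with a Pareto type tail and suitable bandwidths, the monotone estimate is asymptotically normal at the rate $n^{-4(p-2)/(p^2+4)}$. At a point of nonzero curvature, the best rate of the smoother itself is the slower $n^{-2(p-2)/(3p-2)}$. We also determine the minimax rate when the error distribution is, in a tail weighted metric, Lipschitz continuous of order $\beta\in[0,1]$ in the explanatory variable. With bandwidths depending on $p$ and $\beta$, the monotone estimate attains this rate for $\beta<p/2-1$.

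AMS Subject Classification: 62G05, 62G20

Keywords and phrases: variance function, monotone rearrangement, pseudo residuals, heavy tails, minimax rate

## 1 Introduction

A convenient way to estimate a monotone curve is to compute an unconstrained estimate and to rearrange its values. A smooth version of this device was introduced by Dette, Neumeyer and Pilz (2006) for regression functions and adapted to conditional variances by Dette and Pilz (2004). The available theory mainly says that it does no harm. It cannot increase an $L^q$ error [see Chernozhukov, Fernández-Val and Galichon (2009)], and the general limit theory of Anevski and Fougères (2019) concerns situations where both estimates have the same rate. For a flat density, Dette, Kroll and Volgushev (2026) obtain smaller fluctuations, but around a centering term as large as the original error.

For variance functions the existing theory of the method requires four moments of the errors, which excludes, for example, Student distributions with three or four degrees of freedom. Without a fourth moment the squared residuals have infinite variance, and kernel smoothers of such data have non-normal limits [see Hall, Peng and Yao (2002)]. The usual remedies change the estimate. Peng and Yao (2017) restore normality by fitting a parametric tail. Chen, Cheng and Peng (2009) smooth logarithms of squared residuals, which relies on an error distribution not depending on the explanatory variable. Truncation and Huber type methods allow arbitrary dependence of this kind [see Ding, Li and Xue (2025) for recent results], but make no use of its smoothness.

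In the present paper we ask whether the density step itself is a remedy, and find that it is. If its bandwidth is much larger than that of the smoother, the monotone estimate converges at a polynomially faster rate than the optimally tuned smoother, and has a normal limit and exponentially small deviation probabilities. The comparison is proved for Pareto type tails with index $p\in(2,4)$, at interior points where the variance function has positive slope and nonzero curvature. The error distribution may depend on the explanatory variable, provided that it is Lipschitz continuous of some order $\beta>0$. For $\beta<p/2-1$ no other estimate has a better worst case rate. To our knowledge both the improvement and the minimax rates for $0<\beta\le1$ are new.

Section 2 describes the model and the reason for the phenomenon. Section 3 contains a deviation inequality, the limit distribution and the minimax rates. The rates are compared in Section 4, and the proofs are given in Section 5.

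## 2 Preliminaries: the density step and large residuals

We observe

$$Y_i=m(x_i)+\sqrt{s(x_i)}\,\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{2.1}$$

The errors are independent, $\varepsilon_i$ has distribution function $F_{x_i}$, and every $F_x$ has mean 0 and variance 1. Fix $p\in(2,4)$, $\beta\in[0,1]$, $\gamma\in[1/5,1]$ and $L\ge1$, and put

$$a=p/2-1\in(0,1).$$

Let $\mathcal P_\beta$ be the class of models in which $s$ is twice continuously differentiable and, for all $x,x'\in[0,1]$ and $z\in\mathbb R$,

$$|m(x)-m(x')|\le L|x-x'|^\gamma,\qquad L^{-1}\le s(x),s'(x)\le L,\qquad |s''(x)|\le L, \tag{2.2}$$

$$|F_x(z)-I\{z\ge0\}|\le L(1+|z|)^{-p}, \tag{2.3}$$

$$|F_x(z)-F_{x'}(z)|\le L|x-x'|^\beta(1+|z|)^{-p}. \tag{2.4}$$

Condition (2.4) takes the place of the smooth fourth moment function in Dette and Pilz (2004). It is no restriction if $\beta=0$, and identically distributed errors satisfy it with $\beta=1$. Tails which vary gradually along the sample are familiar in extreme value theory [see Einmahl, de Haan and Zhou (2016)]. For the role of the value $\gamma=1/5$ we refer to Wang, Brown, Cai and Levine (2008).

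Let $d_0,\dots,d_r$ be fixed weights with $\sum d_\nu=0$ and $\sum d_\nu^2=1$, and let $\Delta_j=\sum_\nu d_\nu Y_{j+\nu}$ be the pseudo residuals [see Hall, Kay and Titterington (1990)]. Let $K_r$ and $K_d$ be symmetric probability densities vanishing outside $[-1,1]$, where $K_r$ is Lipschitz continuous and $K_d$ is twice continuously differentiable on $\mathbb R$. We write $G$ for the distribution function of $K_d$ and $\kappa_2(K)=\frac12\int u^2K(u)du$. The regression step and the density step are

$$\hat s(x)=\frac{\sum_{j=1}^{n-r}K_r\big(\frac{x-x_j}{h_r}\big)\Delta_j^2}{\sum_{j=1}^{n-r}K_r\big(\frac{x-x_j}{h_r}\big)},\qquad \hat H(y)=\frac1n\sum_{i=1}^nG\Big(\frac{y-\hat s(x_i)}{h_d}\Big). \tag{2.5}$$

The statistic $\hat H$ estimates $H(y)=\int_0^1I\{s(x)\le y\}dx$, which is the inverse of $s$ extended by 0 and 1. The estimate of Dette and Pilz (2004), with $N=n$ nodes, is

$$\hat s_I(t)=\inf\{y:\hat H(y)\ge t\}. \tag{2.6}$$

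Throughout, $t\in(0,1)$ is fixed.

The following informal consideration explains our results. A squared error of size $u$ lifts $\hat s$ by about $u/(nh_r)$ on an interval of length about $h_r$. It therefore changes $\hat H$ on a range of levels of length about $\max\{h_d,u/(nh_r)\}$, and nowhere by more than a multiple of $h_r$. The integral of this change is of order $u/n$, as for a linear smoother. Thus a large residual keeps its total weight, but is smoothed with a bandwidth proportional to its size. This is useful whenever the frequency of large errors varies slowly.

## 3 Monotone variance estimation without a fourth moment

### 3.1 The rate of convergence

Define

$$\pi_n=\frac1{(nh_r)^ah_d^{1+a}},\qquad \sigma_n^2=\frac{h_r}{(nh_rh_d)^a},\qquad B_n=h_d^2+h_r+n^{-2\gamma}+\frac1{(nh_r)^a}\int_{h_d}^1u^{\beta-1-a}du.$$

We assume that

$$h_d\to0,\qquad h_r+n^{-2\gamma}\le h_d,\qquad \pi_n\le1, \tag{3.1}$$

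the inequalities being required for large $n$.

**Theorem 3.1.** *Assume (3.1). There are constants $c,C>0$ such that, for all large $n$, all models in $\mathcal P_\beta$ and all $u>0$ with $B_n+\sigma_n\sqrt u+h_ru\le c$,*

$$P\Big(|\hat s_I(t)-s(t)|>C\big(B_n+\sigma_n\sqrt u+h_ru\big)\Big)\le8e^{-u}.$$

In order to balance these terms put

$$\rho(\beta)=\frac{2a}{2+3a-(1-a)\beta}.$$

This function is strictly increasing, $\rho(1)<2/5$, and

$$\rho(0)=\frac{2(p-2)}{3p-2},\qquad \rho(a)=\frac{4(p-2)}{p^2+4}.$$

With $\bar\beta=\min\{\beta,a\}$ choose

$$h_d=n^{-\rho(\bar\beta)/2},\qquad h_r=h_d^{2+\bar\beta}. \tag{3.2}$$

Then $(nh_r)^{-a}=h_d^{2+a-\bar\beta}$, $\pi_n=h_d^{1-\bar\beta}$ and $\sigma_n=h_d^2$. Moreover $B_n=O(h_d^2)$ if $\beta\ne a$, and $B_n=O(h_d^2\log n)$ if $\beta=a$. This gives the following statement.

**Corollary 3.2.** *Let $\beta\neq a$ and use the bandwidths (3.2). Then, for large $n$ and $1\le u\le cn^{\rho(\bar\beta)}$,*

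$$\sup_{\mathcal P_\beta}P\big(|\hat s_I(t)-s(t)|>Cu\,n^{-\rho(\bar\beta)}\big)\le8e^{-u}.$$

*For $\beta=a$ the same holds with $Cu$ replaced by $C(u+\log n)$.*

For the comparison with the smoother we suppose that the tail at the point $t$ has exact order $p$. That is, for $\varepsilon\sim F_t$,

$$\lim_{u\to\infty}u^{1+a}P(\varepsilon^2>u)=c_t\in(0,\infty). \tag{3.3}$$

**Theorem 3.3.** *Consider a fixed model in $\mathcal P_\beta$, $\beta>0$, which satisfies (3.3) and $s''(t)\ne0$. For every sequence with $h_r\to0$ and $nh_r\to\infty$,*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\big(|\hat s(t)-s(t)|\le\eta\,n^{-\rho(0)}\big)=0.$$

Since $\rho(\bar\beta)>\rho(0)$, the monotone estimate has a strictly better rate in each of these models.

**Remark 3.4.** Dette and Pilz (2004) assume $h_r/h_d\to\infty$, and (3.2) reverses this relation. The reverse relation is also covered by Dette, Neumeyer and Pilz (2006) for regression with light tailed errors, where it leads to the usual rate $n^{-2/5}$.

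### 3.2 Asymptotic normality

**Theorem 3.5.** *Consider a fixed model in $\mathcal P_\beta$, $\beta>0$, which satisfies (3.3). Assume (3.1), $\pi_n\to0$ and $h_r+n^{-2\gamma}=o(\sigma_n)$, and define*

$$\begin{aligned}\tau^2(t)={}&\frac{c_t\,s^{1+a}(t)\,s'(t)}{2a}\iint\frac{K_d(u)K_d(v)}{|u-v|^a}\,du\,dv\\&\times\int_{-1}^1\!\int_{-1}^1\Big\{K_r^{1+a}(u)+K_r^{1+a}(v)-|K_r(u)-K_r(v)|^{1+a}\Big\}du\,dv.\end{aligned}$$

*(a) If $B_n=o(\sigma_n)$, then*

$$\sigma_n^{-1}\big(\hat s_I(t)-s(t)\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\tau^2(t)).$$

*(b) If $F_x$ does not depend on $x$ and $h_d^2+(nh_r)^{-a}=O(\sigma_n)$, then*

$$\sigma_n^{-1}\big(\hat s_I(t)-s(t)-\Gamma_n\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\tau^2(t)),$$

*where*

$$\Gamma_n=\kappa_2(K_d)\frac{s''(t)}{(s'(t))^2}h_d^2+\frac{(1+a)c_t\int K_r^{1+a}}{(nh_r)^a}\int_0^\infty\Big[s'(t)\Big\{t-H\Big(\frac{s(t)}{1+\lambda}\Big)\Big\}-\lambda s(t)\Big]\frac{d\lambda}{\lambda^{2+a}}.$$

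The bandwidths (3.2) with $\bar\beta=a$ satisfy the assumptions of part (b), and give $\sigma_n=n^{-4(p-2)/(p^2+4)}$. The assumptions of part (a) hold for any $\beta>0$ if $h_r$ in (3.2) is multiplied by a sufficiently large power of $\log n$.

**Remark 3.6.** The limit differs in three respects from that under a finite fourth moment. It does not depend on the difference sequence. Its variance is proportional to the slope $s'(t)$. Finally, its bias involves the variance function on the whole interval $[0,t]$, because a single large error anywhere to the left of $t$ can lift $\hat s$ above the level $s(t)$.

### 3.3 The minimax rate

Let $\beta^*=a/(1-a)=(p-2)/(4-p)$ and

$$\psi_n=\begin{cases}n^{-\rho(\beta)}&\text{if }\beta<\beta^*,\\ n^{-(1-2/p)}(\log n)^{2/p}&\text{if }\beta=\beta^*,\\ n^{-(1-2/p)}&\text{if }\beta>\beta^*.\end{cases}$$

To reach this rate for all $\beta$ we imitate the mechanism described in Section 2, with a different relation between the size of a residual and its bandwidth. Let $\tilde n=n\log n$ if $\beta=\beta^*$ and $\tilde n=n$ otherwise. Put

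$$T_j=2^j\,\tilde n^{\rho(\beta)(2-\beta)/(2a)},\qquad b_j=\big(T_j^{1+a}/\tilde n\big)^{1/(2\beta+1)},\qquad j=0,\dots,J, \tag{3.4}$$

where $J$ is the largest index with $b_J\le1$. Let $\chi_0(z)=z^2\wedge T_0$ and $\chi_j(z)=z^2\wedge T_j-z^2\wedge T_{j-1}$ for $j\ge1$. Define

$$\tilde s(x)=\sum_{j=0}^J\sum_{i=1}^{n-r}W_i(x,b_j)\chi_j(\Delta_i), \tag{3.5}$$

where $W_i(x,b)$ are the local linear weights with uniform kernel and bandwidth $b$. Finally let $\tilde s_I(t)$ be the $\lceil nt\rceil$-th smallest of the values $\tilde s(x_1),\dots,\tilde s(x_n)$.

Bandwidths attached to individual observations are well known in density estimation [see Abramson (1982)]. A wider window for learning the error distribution is used by Young, Shah and Samworth (2026) to gain efficiency in regression.

**Theorem 3.7.** *Let $2<p<4$ and $0\le\beta\le1$.*

*(a) If $L$ is sufficiently large, there is a constant $c>0$ such that*

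$$\liminf_{n\to\infty}\ \inf_{\bar s}\ \sup_{\mathcal P_\beta}P\big(|\bar s-s(t)|\ge c\psi_n\big)\ge\tfrac14,$$

*where the infimum is taken over all estimates.*

*(b) The estimate (3.5) satisfies $\sup_{\mathcal P_\beta}\sup_xE(\tilde s(x)-s(x))^2=O(\psi_n^2)$. Its monotone version satisfies $\tilde s_I(t)-s(t)=O_p(\psi_n)$ uniformly over $\mathcal P_\beta$.*

Because $a<\beta^*$, the estimate $\hat s_I$ with the bandwidths (3.2) is minimax rate optimal for all $\beta<a$, and optimal up to a logarithmic factor for $\beta=a$.

**Remark 3.8.** The exponent $\rho(0)$ is the familiar one. It results from balancing a bias $h^2$ with the error $(nh)^{-a/(1+a)}$ of estimating a heavy tailed mean from $nh$ observations [see Devroye, Lerasle, Lugosi and Oliveira (2016)]. Theorem 3.7 shows that any positive smoothness of the error distribution improves it. As $\tilde s$ is not constrained to be monotone, the gain of $\hat s_I$ is due to the nonlinearity of the density step and not to information contained in the constraint.

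## 4 A comparison of the rates

As an example let $F_x$ be a mixture of the standard normal distribution and the standardized Student distribution with $p$ degrees of freedom. Suppose that the weight of the Student component is Lipschitz continuous of order $\beta$ and positive at $t$. Then (2.3), (2.4) and (3.3) hold. For $\beta=1$ the exponents of $1/n$ are as follows.

| $p$ | smoother $\hat s$ | monotone estimate $\hat s_I$ | minimax over $\mathcal P_1$ |
|---|---|---|---|
| $5/2$ | $2/11\approx0.182$ | $8/41\approx0.195$ | $1/5$ |
| $3$ | $2/7\approx0.286$ | $4/13\approx0.308$ | $1/3$, with a factor $(\log n)^{2/3}$ |
| $7/2$ | $6/17\approx0.353$ | $24/65\approx0.369$ | $3/8$ |

The differences are moderate, and we make no claim about realistic sample sizes. All bandwidths depend on $p$, and for small $\beta$ also on $\beta$; a data driven choice is not studied here. For $\beta>a$ our bound for $\hat s_I$ falls short of the minimax rate, and we have not shown that (3.2) is the best choice among all pairs of bandwidths.

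## 5 Proofs

We write $h=h_d$, $k=nh_r$, $s_i=s(x_i)$ and $\hat s_i=\hat s(x_i)$, and take $n$ large. Positive constants $c,C$ may change from line to line. They depend only on $p,\beta,\gamma,L,t$, the kernels and the difference sequence.

Let $\theta(u)=|u|\wedge|u|^2$. If $P(|W|>u)\le\pi u^{-1-a}$ for all $u>0$, integration of the tail gives

$$\begin{gathered}E\theta(W)\le C\pi,\qquad E|W|\le C\pi^{1/(1+a)},\\ E\big[|W|I\{|W|>u\}\big]\le C\pi u^{-a},\qquad E[W^2\wedge u^2]\le C\pi u^{1-a}.\end{gathered} \tag{5.1}$$

By (2.3) this applies to $W=\varepsilon_i^2$ with $\pi=2L$.

### 5.1 Proof of Theorem 3.1

Call $i$ interior if $k+1\le i\le n-k-r$. For such an index $\hat s_i=\sum_jw_j\Delta_{i+j}^2$, where $w_j=K_r(j/k)/\sum_{j'}K_r(j'/k)$. Put $v_l=\sum_\nu d_\nu^2w_{l-\nu}$. These numbers sum to one, vanish for $|l|>k+r$ and satisfy $kv_l=K_r(l/k)+O(1/k)$.

Split $\Delta_j=\Delta_j^m+\Delta_j^\varepsilon$ into its mean and its centered part, so that $|\Delta_j^m|\le Cn^{-\gamma}$. Expanding the squares yields

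$$\hat s_i=s_i+\mu_i+Z_i+Q_i+R_i, \tag{5.2}$$

where

$$\mu_i=\sum_lv_l(s_{i+l}-s_i)+\sum_jw_j(\Delta^m_{i+j})^2,$$

$$Z_i=\sum_lv_ls_{i+l}(\varepsilon_{i+l}^2-1),\qquad R_i=2\sum_jw_j\Delta^m_{i+j}\Delta^\varepsilon_{i+j}.$$

The term $Q_i$ is a sum of $O(k)$ uncorrelated products $\varepsilon_l\varepsilon_{l'}$, $l<l'$, with coefficients $O(1/k)$. Hence

$$|\mu_i|\le C(h_r+n^{-2\gamma}),\qquad EQ_i^2\le C/k,\qquad ER_i^2\le Cn^{-2\gamma}/k. \tag{5.3}$$

Let $M_i=|Z_i|+|Q_i|+|R_i|$, and let $U_i=\sum_jw_j(\sum_\nu d_\nu\varepsilon_{i+j+\nu})^2$ be the value of $\hat s_i$ for $m\equiv0$, $s\equiv1$.

**Lemma 5.1.** *For independent errors with arbitrary distributions from the family $(F_x)$,*

$$P(M_i>u)\le Ck^{-a}u^{-1-a}\qquad(u>0).$$

*The same bound holds for $|U_i-1|$, and for $|\sum_lc_l(\varepsilon_l^2-1)|$ if the sum has $O(k)$ terms with $|c_l|\le C/k$.*

*Proof.* We may assume that $k^{-a}u^{-1-a}$ is below a small constant, and then $ku\ge1$. In the last sum replace $\varepsilon_l^2$ by $\varepsilon_l^2\wedge ku$. This changes the sum with probability at most $Ck(ku)^{-1-a}$. By (5.1) the new sum has a mean of modulus at most $C(ku)^{-a}\le u/2$ and a variance of at most $Ck^{-1}(ku)^{1-a}$. Chebyshev's inequality gives the bound for the sum, and in particular for $Z_i$. For $Q_i$ and $R_i$ use (5.3) and $(ku^2)^{-1}\le k^{-a}u^{-1-a}$. The same argument with $m\equiv0$, $s\equiv1$ covers $U_i-1$. □

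From now on assume (3.1), which implies $kh^2\ge1$ and $kh\to\infty$. Let $y\in[s(t/2),s((1+t)/2)]$ and put

$$x^*=H(y),\qquad D_i=h+|x_i-x^*|,\qquad \phi(u)=G\Big(\frac{y-u}h\Big),\qquad X_i=\phi(\hat s_i).$$

Note that $|y-s_i|\ge(D_i-h)/L$. Let $\hat H^\circ(y)=n^{-1}\sum X_i$, where the sum is over interior indices. Then $|\hat H-\hat H^\circ|\le Ch_r$. We compute the expectation of $\hat H^\circ(y)$ in three steps and control its fluctuations in a fourth.

*Step 1: removing the mean and the local variation of $s$.* Replacing all $s_{i+l}$ by $s_i$ changes $\sum_jw_j(\Delta^\varepsilon_{i+j})^2$ by at most $Ch_r\sum_lv_l\varepsilon_{i+l}^2\le Ch_r(1+|Z_i|)$. Therefore

$$|X_i-\phi(s_iU_i)|\le Ch^{-1}|\hat s_i-s_iU_i|\le Ch^{-1}\big(h_r+n^{-2\gamma}+|R_i|+h_rM_i\big).$$

Both $\hat s_i$ and $s_iU_i$ lie within $C(h+M_i)$ of $s_i$. If $D_i>C_1h$ with $C_1$ large, the left-hand side thus vanishes unless $M_i>cD_i$. By Lemma 5.1, (5.1) and the Cauchy–Schwarz inequality its expectation is then at most

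$$\frac Ch\Big\{(h_r+n^{-2\gamma})k^{-a}D_i^{-1-a}+n^{-\gamma}k^{-(1+a)/2}D_i^{-(1+a)/2}+h_rk^{-a}D_i^{-a}\Big\}.$$

For the $O(nh)$ remaining indices the expectation is at most $Ch^{-1}(h_r+n^{-2\gamma}+n^{-\gamma}k^{-1/2})$. Summing, and using $\pi_n\le1$ and $kh^2\ge1$, we obtain

$$\frac1n\sum_iE|X_i-\phi(s_iU_i)|\le C\big(h_r+n^{-2\gamma}+n^{-\gamma}k^{-a/2}\big). \tag{5.4}$$

*Step 2: removing the variation of the error distribution.* Let $U$ be defined as $U_i$, but from independent errors with common distribution $F_{x^*}$. We show that

$$|E\phi(s_iU_i)-E\phi(s_iU)|\le Ck^{-a}D_i^{\beta-1-a}. \tag{5.5}$$

Following Lindeberg's method, replace the $O(k)$ errors in $U_i$ one at a time. Consider the replacement of $\varepsilon_l$, condition on the other errors present at this stage, and write $D=D_i$.

As a function of the value $z$ of the $l$-th error, $s_iU_i$ equals $A+q(z)$, where $q(z)=A_1z+A_2z^2$ and $0\le A_2\le C/k$. The coefficient $A_1$ is a linear combination, with weights $O(1/k)$, of the errors $\varepsilon_{l'}$ with $0<|l'-l|\le r$. Let $A^\circ$ be the value of $s_iU_i$ when these errors and $z$ are set to zero, and let $\xi=1+\sum_{0<|l'-l|\le2r}\varepsilon_{l'}^2$. Then $A^\circ$ is independent of $A_1$, and

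$$|A+q(z)-A^\circ|\le C(\xi+z^2)/k. \tag{5.6}$$

In particular, Lemma 5.1 and (2.3) give $P(|A^\circ-s_i|>u)\le Ck^{-a}u^{-1-a}$.

The function $\delta=F_{x_l}-F_{x^*}$ satisfies $|\delta(z)|\le CD^\beta(1+|z|)^{-p}$. By partial integration the replacement changes the conditional expectation by

$$\Xi=\int\phi'(A+q(z))\,q'(z)\,\delta(z)\,dz.$$

We use three bounds for this quantity.

(i) Both distributions have the same first two moments, so $\int q'\delta=0$ and we may subtract $\phi'(A)$ from the first factor. Put $T=kh$ and $b=k|A_1|$. Then

$$|\phi'(A+q(z))-\phi'(A)|\,|q'(z)|\le C\min\Big\{1,\frac{|z|(|z|+b)}T\Big\}\frac{|z|+b}T.$$

Integrating separately over $|z|\le b$ and $|z|>b$, and using $2<p<4$, we get

$$|\Xi|\le CD^\beta(b^2T^{-2}+T^{-1-a}).$$

This bound is independent of $A^\circ$ and has expectation at most $CD^\beta T^{-1-a}$.

(ii) The function $z\mapsto\phi(A+q(z))$ has total variation at most 2. Hence $|\Xi|\le CD^\beta$.

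(iii) Suppose that $D>C_1h$, $|A^\circ-s_i|\le cD$ and $\xi\le ckD$, with $c$ small. By (5.6) the function in (ii) is then constant on $\{z^2\le ckD\}$. Hence $|\Xi|\le CD^\beta(kD)^{-1-a}$.

If $D\le C_1h$, then (i) gives $E|\Xi|\le CD^\beta(kD)^{-1-a}$. Otherwise use (i) on the event $\{|A^\circ-s_i|>cD\}$, (ii) on $\{\xi>ckD\}$, and (iii) on the rest. This yields

$$E|\Xi|\le CD^\beta\big\{T^{-1-a}k^{-a}D^{-1-a}+(kD)^{-1-a}\big\}\le CD^\beta(kD)^{-1-a},$$

because $kT^{-1-a}=\pi_n\le1$. Summation over $l$ proves (5.5). The average of the right-hand side of (5.5) over $i$ is at most $Ck^{-a}\int_h^1u^{\beta-1-a}du$.

*Step 3: the homogeneous case.* Let $V$ have density $K_d$ and be independent of $U$. We have $n^{-1}\#\{i\le n:s_i\le u\}=H(u)+O(1/n)$ uniformly in $u$. Consequently, with $H(\infty)=1$,

$$\frac1n\sum_iE\phi(s_iU)=EH\Big(\frac{y-hV}U\Big)+O(h_r)=EH(y-hV)+E\Psi_{y-hV}(U-1)+O(h_r). \tag{5.7}$$

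Here we used $EU=1$ and the notation

$$\Psi_y(\lambda)=H\Big(\frac y{1+\lambda}\Big)-H(y)+\lambda yH'(y),\qquad\lambda\ge-1.$$

The function $H$ is bounded and has two bounded derivatives in a fixed neighbourhood of $y$. Therefore $|\Psi_{y-hV}|\le C\theta$ and $EH(y-hV)=H(y)+O(h^2)$. Moreover $E\theta(U-1)\le Ck^{-a}$ by Lemma 5.1 and (5.1). Since $2n^{-\gamma}k^{-a/2}\le n^{-2\gamma}+k^{-a}$, the three steps together give

$$|E\hat H^\circ(y)-H(y)|\le CB_n. \tag{5.8}$$

*Step 4: concentration and inversion.* Let $z_i=(y-E\hat s_i)/h$ and $N_i=|\hat s_i-E\hat s_i|/h$. By (5.3) and (3.1), $1+|z_i|$ is of exact order $D_i/h$. The difference $|X_i-G(z_i)|$ is at most $C(1\wedge N_i)$ and vanishes unless $N_i>|z_i|-1$. As $P(N_i>u)\le C\pi_nu^{-1-a}$, it follows that

$$\operatorname{Var}(X_i)\le C\pi_n(D_i/h)^{-1-a}. \tag{5.9}$$

Divide the interior indices into consecutive blocks of length $\lceil2k\rceil+r+1$, the last one possibly shorter. Let $S_j$ be the sum of $(X_i-EX_i)/n$ over the $j$-th block. Blocks which are not adjacent involve disjoint sets of errors, and

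$$|S_j|\le Ch_r,\qquad\sum_jES_j^2\le\frac{Ck}{n^2}\sum_i\operatorname{Var}(X_i)\le Ch_rh\pi_n=C\sigma_n^2. \tag{5.10}$$

Apply Bernstein's inequality separately to the even and the odd blocks. With (5.8), we find that with probability at least $1-4e^{-u}$

$$|\hat H(y)-H(y)|\le\eta:=C(B_n+\sigma_n\sqrt u+h_ru).$$

If $\eta$ is small, the levels $y_\pm=s(t)\pm2L\eta$ are admissible, and $H(y_+)\ge t+2\eta$, $H(y_-)\le t-2\eta$. Thus $\hat H(y_-)<t<\hat H(y_+)$ with probability at least $1-8e^{-u}$. On this event $y_-\le\hat s_I(t)\le y_+$. □

### 5.2 Proof of Theorems 3.3 and 3.5

Both proofs use a version of the principle that a large value of a heavy tailed sum is caused by a single summand.

**Lemma 5.2.** *Assume $\beta>0$ and (3.3), and let $k,T\to\infty$ and $\pi=kT^{-1-a}$. For $|l|\le Ck$ let $\zeta_l=\alpha_l(\varepsilon_l^2-1)/T$, where the errors are independent and have distributions $F_x$ with $x\to t$ uniformly in $l$. Suppose that the scalars or vectors $\alpha_l$ satisfy $\max_l|\alpha_l-\alpha(l/k)|\to0$ for a continuous function $\alpha$ supported in $[-C,C]$. Let $f$ be continuously differentiable with $f(0)=0$ and $|\nabla f(z)|\le C(1\wedge|z|)$. Then*

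$$\frac1\pi\sum_lEf(\zeta_l)\to\mathcal L(f):=(1+a)c_t\int\!\!\int_0^\infty f(\lambda\alpha(x))\frac{d\lambda}{\lambda^{2+a}}\,dx.$$

*If in addition $\pi\to0$ and $f$ has bounded second and third derivatives, then $\pi^{-1}Ef(\sum_l\zeta_l)\to\mathcal L(f)$.*

*Proof.* Replacing $\varepsilon_l^2-1$ by $\varepsilon_l^2$ changes $Ef(\zeta_l)$ by $O(T^{-2})=o(T^{-1-a})$. Furthermore

$$T^{1+a}Ef(\alpha_l\varepsilon_l^2/T)=\int_0^\infty\frac{\partial}{\partial\lambda}f(\lambda\alpha_l)\ T^{1+a}P(\varepsilon_l^2>T\lambda)\,d\lambda.$$

The integrand is bounded by $C(1\wedge\lambda)\lambda^{-1-a}$. By (2.4) and (3.3), $T^{1+a}P(\varepsilon_l^2>T\lambda)\to c_t\lambda^{-1-a}$ uniformly in $l$. Dominated convergence, a Riemann sum in $l$ and partial integration prove the first assertion.

For the second, let $S$ be the sum of the terms preceding $\zeta=\zeta_l$. Then

$$f(S+\zeta)-f(S)-f(\zeta)-\nabla f(S)\cdot\zeta=\int_0^1\{\nabla f(S+u\zeta)-\nabla f(S)-\nabla f(u\zeta)+\nabla f(0)\}\cdot\zeta\,du.$$

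The right-hand side is bounded by $C|S|\theta(\zeta)$, and $E[\nabla f(S)\cdot\zeta]=0$. By (5.1), $E\theta(\zeta)\le C\pi/k$. Jensen's inequality, Lemma 5.1 and (5.1) give $E|S|\le E|\sum\zeta_l|\le C\pi^{1/(1+a)}$. Taking expectations and summing over $l$ shows that $Ef(\sum\zeta_l)=\sum Ef(\zeta_l)+o(\pi)$. □

*Proof of Theorem 3.3.* The decomposition (5.2) and the bounds (5.3) hold equally for $\hat s(t)$, with weights centered at $t$; we drop the index $i$. Taylor's formula gives

$$\mu=\kappa_2(K_r)s''(t)h_r^2(1+o(1))+O(n^{-2/5}).$$

Apply the first part of Lemma 5.2 with $T=k^{1/(1+a)}$, $\alpha=s(t)K_r$ and $f(z)=e^{\mathrm iuz}-1-\mathrm iuz$. Each $Ef(\zeta_l)$ is $O(1/k)$, so the characteristic function of $k^{a/(1+a)}Z$ converges to $\exp\mathcal L(f)$. The limit is a nondegenerate stable law and hence continuous. The terms $Q$ and $R$ are $O_p(k^{-1/2})$ and thus negligible on this scale.

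By passing to subsequences it suffices to consider two cases. If $k^{-a/(1+a)}n^{\rho(0)}$ is bounded away from zero, the assertion follows from the continuity of the limit, whatever the value of $\mu$. If it tends to zero, then $h_r^2n^{\rho(0)}\to\infty$, and $n^{\rho(0)}|\hat s(t)-s(t)|\to\infty$ in probability. □

*Proof of Theorem 3.5.* Since $\sigma_n^2=h_rh\pi_n$, we have $\sigma_n=o(h)$. Let $y=y_n=s(t)+O(\sigma_n)$. We calculate the variance of $\hat H^\circ(y)$, prove its asymptotic normality, determine its bias and finally invert.

*Variance.* For real $\omega,\omega'$ let $i=\lceil n(t+h\omega)\rceil$ and $i'=i+\lceil k\omega'\rceil$. Then $z_i$ and $z_{i'}$ converge to $z=-s'(t)\omega$. Put $\Lambda(z,u)=G(z)-G(z-u)$. We have

$$h^{-2}E(Q_i+R_i)^2\le C\pi_n(kh)^{a-1}=o(\pi_n),\qquad|\Lambda(z_i,u)-\Lambda(z,u)|\le C|z_i-z|(1\wedge|u|).$$

Hence $G(z_i)-X_i$ differs from $\Lambda(z,Z_i/h)$ by $o(\pi_n^{1/2})$ in $L^2$. By (5.1) and $EZ_i=0$, the mean and the second moment of $\Lambda(z,Z_i/h)$ are both $O(\pi_n)$. The same holds for $i'$.

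Now apply Lemma 5.2 with $T=kh$, $f(u_1,u_2)=\Lambda(z,u_1)\Lambda(z,u_2)$ and $\alpha(x)=s(t)(K_r(x),K_r(x-\omega'))$. This gives

$$\frac{\operatorname{Cov}(X_i,X_{i'})}{\pi_n}\to(1+a)c_ts^{1+a}(t)\int\!\!\int_0^\infty\Lambda(z,\lambda K_r(x))\,\Lambda(z,\lambda K_r(x-\omega'))\frac{d\lambda}{\lambda^{2+a}}\,dx.$$

Define the left-hand side as zero if one of the indices is not interior. By (5.9) it is bounded by $C(1+|\omega|)^{-1-a}I\{|\omega'|\le3\}$, and its integral over $(\omega,\omega')$ equals $\operatorname{Var}(\hat H^\circ(y))/\sigma_n^2$. We may therefore pass to the limit under the integral.

To evaluate the limit let $V,V'$ be independent with density $K_d$. For $u\ge0$ we have $\Lambda(z,u)=P(z-u<V\le z)$, and thus

$$\Omega(u):=\int\Lambda^2(z,u)\,dz=E(u-|V-V'|)_+.$$

It follows that, for $u,u'\ge0$,

$$\int\Lambda(z,u)\Lambda(z,u')\,dz=\tfrac12\{\Omega(u)+\Omega(u')-\Omega(|u-u'|)\},$$

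$$(1+a)\int_0^\infty\Omega(\lambda u)\frac{d\lambda}{\lambda^{2+a}}=\frac{u^{1+a}}aE|V-V'|^{-a}.$$

With the substitution $z=-s'(t)\omega$ we obtain

$$\operatorname{Var}(\hat H^\circ(y))/\sigma_n^2\to\tau^2(t)/(s'(t))^2>0. \tag{5.11}$$

*Normality.* For centered 1-dependent variables, the Kolmogorov distance between their standardized sum and the standard normal law is at most an absolute constant times $\sum E|S_j|^3/(\operatorname{Var}\sum S_j)^{3/2}$ [see Chen and Shao (2004), Theorem 2.6]. By (5.10) and (5.11) this ratio is $O(h_r/\sigma_n)=o(1)$. Consequently

$$\sigma_n^{-1}\big(\hat H(y)-E\hat H^\circ(y)\big)\overset{\mathcal D}{\Rightarrow}\mathcal N\big(0,\tau^2(t)/(s'(t))^2\big). \tag{5.12}$$

*Bias.* Put $\Gamma_n=0$ in case (a). We claim that in both cases

$$E\hat H^\circ(y)=H(y)-\Gamma_n/s'(t)+o(\sigma_n). \tag{5.13}$$

In case (a) this follows from (5.8). In case (b) Step 2 is not needed and the bound (5.4) is $o(\sigma_n)$, so only (5.7) has to be evaluated. First,

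$$EH(y-hV)=H(y)-\kappa_2(K_d)\frac{s''(t)}{(s'(t))^3}h^2+o(h^2).$$

Next write $U-1=Z+Q$ as in (5.2). For a smooth function $f$ with compact support in $\mathbb R\setminus\{0\}$,

$$|Ef(Z+Q)-Ef(Z)|\le CE\big[|Q|(1\wedge|Z|)+Q^2\big]=O(k^{-(1+a)/2})=o(k^{-a}).$$

By Lemma 5.2 with $T=k$, the measures $k^aP(U-1\in\cdot)$ therefore converge vaguely on $\mathbb R\setminus\{0\}$. The limit is concentrated on $(0,\infty)$ and has density $(1+a)c_t(\int K_r^{1+a})\lambda^{-2-a}$. Moreover, by (5.1),

$$k^aE\big[\theta(U-1)I\{|U-1|\notin[\eta,1/\eta]\}\big]\le C(\eta^{1-a}+\eta^a).$$

The functions $\Psi_{y-hV}$ are bounded by $C\theta$ and converge locally uniformly to the continuous function $\Psi_{s(t)}$, uniformly in $V$. Hence

$$k^aE\Psi_{y-hV}(U-1)\to(1+a)c_t\int K_r^{1+a}\int_0^\infty\Psi_{s(t)}(\lambda)\frac{d\lambda}{\lambda^{2+a}},$$

which proves (5.13).

*Inversion.* Take $y=s(t)+\Gamma_n+u\sigma_n$. By (5.13), $E\hat H^\circ(y)=t+u\sigma_n/s'(t)+o(\sigma_n)$. The events $\{\hat s_I(t)\le y\}$ and $\{\hat H(y)\ge t\}$ coincide, and the theorem follows from (5.12). □

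### 5.3 Proof of Theorem 3.7

Put $e_j=T_j^{-a}b_j^\beta$. From (3.4) we obtain

$$b_0=\tilde n^{-\rho(\beta)/2}\ge n^{-1/5},\qquad e_0=b_0^2,\qquad e_J\asymp T_J^{-a}\asymp\tilde n^{-a/(1+a)},\qquad J\asymp\log n.$$

The sequence $(e_j)$ is geometric with ratio $2^{\{\beta(1-a)-a\}/(2\beta+1)}$. Let $\mathcal J$ be $\{0\}$, $\{0,\dots,J\}$ or $\{J\}$ according as $\beta<\beta^*$, $\beta=\beta^*$ or $\beta>\beta^*$. In all three cases

$$\sum_{j\in\mathcal J}e_j\asymp\sum_{j=0}^Je_j\asymp\psi_n,\qquad\frac{\tilde n}n\sum_{j=0}^Je_j^2\asymp\psi_n^2,\qquad|\mathcal J|\,\frac n{\tilde n}\le C. \tag{5.14}$$

*Proof of (a).* Let $\varphi$ be a smooth function with support in $[-1,1]$ and $0\le\varphi\le\varphi(0)=1$. For a small constant $\eta>0$, $\omega\in\{0,1\}$ and $j\in\mathcal J$ define

$$q_j(x)=\eta T_j^{-1-a}\Big\{1+\omega b_j^\beta\varphi\Big(\frac{x-t}{b_j}\Big)\Big\}.$$

Under hypothesis $\omega$ let $Y_i/\sqrt{1+x_i}$ have the distribution

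$$\Big(1-\sum_{j\in\mathcal J}q_j(x_i)\Big)\mathcal N(0,1)+\sum_{j\in\mathcal J}q_j(x_i)\,\mathcal N(0,1+T_j).$$

Then $m\equiv0$ and $s(x)=(1+x)v(x)$, where $v=1+\sum q_jT_j$. Since $e_j/b_j^2\le2^{-ja}$, the functions $v-1$, $v'$ and $v''$ are bounded by $C\eta$. Thus (2.2) holds if $L\ge3$ and $\eta$ is small.

Let $\Phi$ be the standard normal distribution function. The $j$-th component of $F_x(z)-I\{z\ge0\}$ is

$$q_j(x)\Big[\Phi\Big(z\sqrt{v(x)/(1+T_j)}\Big)-I\{z\ge0\}\Big].$$

The bracket and its derivative with respect to $x$ are bounded by $Ce^{-cz^2/T_j}$. The supremum of $q_j$ and its Lipschitz constant of order $\beta$ are at most $CT_j^{-p/2}$. The main component is treated in the same way. Because

$$e^{-cz^2}+\sum_jT_j^{-p/2}e^{-cz^2/T_j}\le C(1+|z|)^{-p},$$

conditions (2.3) and (2.4) hold for sufficiently large $L$.

The Kullback–Leibler divergence of two mixtures with the same components is at most the $\chi^2$ divergence of their weights. By the Cauchy–Schwarz inequality, the contribution of the main component to the latter is at most that of the other components together. The divergence of the two joint distributions is therefore bounded by

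$$2\eta\sum_{j\in\mathcal J}T_j^{-1-a}b_j^{2\beta}\sum_i\varphi^2\Big(\frac{x_i-t}{b_j}\Big)\le C\eta\sum_{j\in\mathcal J}nb_j^{2\beta+1}T_j^{-1-a}=C\eta|\mathcal J|\frac n{\tilde n}.$$

By (5.14) this is at most $1/2$ for small $\eta$. Pinsker's inequality then bounds the total variation distance by $1/2$. The two values of $s(t)$ differ by $(1+t)\eta\sum_{\mathcal J}e_j\ge c\psi_n$. The assertion follows from the reduction to two hypotheses [see Tsybakov (2009), Chapter 2].

*Proof of (b).* For $b_0\le b\le1$ the weights $W_i(x,b)$ reproduce linear functions, vanish for $|x_i-x|>b$ and are bounded by $C/(nb)$ [see Tsybakov (2009), Section 1.6].

Let $\mu(T,x)$ be the value of $E(\Delta_i^2-T)_+$ in the model with zero mean, constant variance $s(x)$ and common error distribution $F_x$. Then $\mu(T,x)\le CT^{-a}$. We claim that for $T\ge1$, $b_0\le b\le1$ and $|x_i-x|\le b$

$$|E(\Delta_i^2-T)_+-\mu(T,x)|\le CT^{-a}b^\beta. \tag{5.15}$$

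The function $(z^2-T)_+$ has derivative $2zI\{z^2>T\}$. Put $\xi=1+\sum_\nu|\varepsilon_{i+\nu}|$. Removing the mean and replacing the variances by $s(x)$ changes $\Delta_i$ by at most $Cb\xi$, because $n^{-\gamma}\le b$. Both versions of $\Delta_i$ are bounded by $C\xi$. The expectation therefore changes by at most

$$Cb\,E\big[\xi^2I\{C\xi^2>T\}\big]\le CbT^{-a}.$$

Next replace the $r+1$ error distributions by $F_x$ one at a time, and let $A$ be the contribution of the other errors to $\Delta_i$. By partial integration and (2.4), each replacement changes the expectation by at most

$$Cb^\beta E\int(|A|+|z|)\,I\{|A|+|z|>c\sqrt T\}\,(1+|z|)^{-p}dz\le Cb^\beta\big(T^{(1-p)/2}+T^{1-p/2}\big).$$

This proves (5.15).

Now $\chi_0(z)=z^2-(z^2-T_0)_+$ and $\chi_j(z)=(z^2-T_{j-1})_+-(z^2-T_j)_+$, while $E\Delta_i^2=s_i+O(n^{-2/5})$. When (5.15) is inserted in (3.5) the terms $\mu(T_j,x)$ telescope, and

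$$E\tilde s(x)=s(x)-\mu(T_J,x)+O\Big(b_0^2+\sum_je_j\Big)=s(x)+O(\psi_n).$$

For $j\le j'$ we have

$$E[\chi_j(\Delta_i)\chi_{j'}(\Delta_i)]\le CT_jT_{j'}^{-a},\qquad\sum_i|W_i(x,b_j)W_i(x,b_{j'})|\le\frac C{nb_{j'}}.$$

The first bound follows from $\chi_j\le T_j$ and $E\chi_{j'}(\Delta_i)\le CT_{j'}^{-a}$ if $j'\ge1$, and from (5.1) if $j=j'=0$. The pseudo residuals are $r$-dependent, so that

$$\operatorname{Var}(\tilde s(x))\le C\sum_{j\le j'}\frac{T_jT_{j'}^{-a}}{nb_{j'}}\le C\sum_j\frac{T_j^{1-a}}{nb_j}=C\frac{\tilde n}n\sum_je_j^2\le C\psi_n^2.$$

This proves the first assertion.

Finally, $\tilde s_I$ is the generalized inverse of $\tilde H(y)=n^{-1}\#\{i:\tilde s(x_i)\le y\}$. By Chebyshev's inequality,

$$E|\tilde H(y)-H(y)|\le\frac1n+\frac1n\sum_i\min\Big\{1,\frac{C\psi_n^2}{(s_i-y)^2}\Big\}\le C\psi_n.$$

Markov's inequality at the levels $y=s(t)\pm u\psi_n$ gives $P(|\tilde s_I(t)-s(t)|>u\psi_n)\le C/u$ for every fixed $u$ and large $n$, uniformly over $\mathcal P_\beta$. □
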